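# On the critical loss probability of event-triggered control when lost packets can be detected

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unstable linear plant with nondegenerate Gaussian noise, whose controller reaches the actuator through a link that loses each packet independently with probability $p$. If a lost packet looks like silence, the critical loss probability is $\lambda^{-2}$, where $\lambda$ is the spectral radius of the plant. We study how far event triggering can move this limit when the actuator notices each loss with probability $1-\mu$. The actuator is assumed to be able to compute, to have no false alarms, and to report its observations reliably. We prove that $\lambda^{-2}$ can be exceeded if and only if $\mu\lambda^k<1$, where $k$ is the number of eigenvalues of modulus $\lambda$. We find the exact critical probability for every plant when $\mu=0$, and for every $\mu$ when the unstable eigenvalues have equal moduli. For a first-order plant and $\mu=0$, the limit on the modulus of the pole rises from $1/\sqrt p$ to $1+1/\sqrt p$. All these limits are approached at arbitrarily small average communication rates.

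**Keywords:** Event-triggering algorithms; Packet loss; Mean-square stabilization; Fundamental limits; Networked control

## I. Introduction

An event-triggered controller saves communication by remaining silent most of the time. Over an unreliable link, each time step therefore ends in one of three ways: nothing is sent, a packet is lost, or a packet is delivered. Demirel, Gupta, Quevedo and Johansson [1] computed the trade-off between communication rate and quadratic loss for a threshold-based packetized dead-beat controller in this setting. Their formulas hold under the condition

$$p\lambda^2<1, \tag{1}$$

which they remark is needed by any control algorithm.

This limit depends on the actuator treating the first two outcomes alike, as the buffer in [1] does. A receiver that senses a carrier or sees a failed checksum can tell them apart. Such an observation is useless under periodic transmission. Under event triggering, it reveals that the trigger fired, and hence something about the state. We ask how much (1) can be relaxed in this way, and how reliable the detection must be for any relaxation to be possible.

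### A. Related work

Condition (1) is classical in estimation and control over erasure links [2]. Gupta and Martins [3] obtained it for a controller–actuator link with processing at the actuator. Event-triggered designs under packet loss, such as [1], [4], work within this limit. The information in failed transmissions is also explicitly set aside in recent work on remote estimation [5].

The idea that a failed transmission carries information is not new. Vasconcelos and Martins [6] use the difference between a collision and an idle channel in a one-shot estimation problem. Pearson, Hespanha and Liberzon [7] find the rates needed for stabilization over a noiseless link on which silence is a free symbol. Khojasteh et al. [8] study the information in triggering times under unknown delay. These works do not determine a critical loss probability.

The closest general theory is that of anytime capacity [9]. Sahai [10, Thm. 3.4] shows that the rate–reliability curve defined by Gallager's function $E_0$ is achievable with feedback on finite channels with positive zero-error capacity. For a scalar plant, bounded noise and perfect detection, this suggests the achievability of our value $1+1/\sqrt p$. With imperfect detection, our link has no zero-error capacity. It is also asymmetric, and for such channels the converse of [10, Thm. 3.2] need not match that curve. For vector plants, our perfect-detection criterion involves a continuum of fractional dimensions, in contrast to the sums over sets of modes in data-rate theorems [11], [12].

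We use several existing ideas. The lower bound combines the Hölder argument behind Arıkan's guessing inequality [13] with Falconer's singular value function [14]. The quantizer is of the zooming type [11], [15]. The triggering rule is a one-sided, tilted form of posterior matching [16], [17]. A causal version of posterior matching for control over the binary symmetric channel appears in [18].

### B. Main contributions of the paper

Under the model of Section II, we prove the following.

1. For every plant, the limit in (1) can be exceeded exactly when $\mu\lambda^k<1$ (Theorem 10). In that case there are loss probabilities at which the scheme of [1] has infinite loss for every threshold and time-out, while finite loss is possible at every positive communication rate.
2. With perfect detection, we find the stabilizability region of every plant up to its boundary, also under a duty-cycle constraint (Theorem 7).
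3. When the unstable eigenvalues have equal moduli, we give the critical probability in closed form for every $\mu$ (Theorem 11). This covers both examples of [1].

The lower bounds hold for all causal policies and packets of any size. To our knowledge, these thresholds are new.

### C. Outline of the paper

Section II describes the model. Sections III and IV treat first-order and higher-order plants. Section V gives examples, and Section VI concludes. Proofs are collected in the Appendix.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $U$ for the closed unit ball of $\mathbb R^n$, and $x^+=\max\{x,0\}$. The binary entropy is $h(f)=-f\ln f-(1-f)\ln(1-f)$.

The eigenvalues of $A$, repeated by algebraic multiplicity, are ordered as $|\lambda_1|\ge\dots\ge|\lambda_n|$. Singular values $\sigma_i$ are also in decreasing order. We use two standard results [19, Sec. 3.3]:

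- Weyl's inequality: $\sigma_1(A^t)\cdots\sigma_j(A^t)\ge|\lambda_1\cdots\lambda_j|^t$.
- Yamamoto's theorem: $\sigma_i(A^t)^{1/t}\to|\lambda_i|$ as $t\to\infty$.

## II. Problem formulation

### A. Process model

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,$$

with $(A,B)$ stabilizable. The noise is i.i.d. $\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$, and $x_0$ is Gaussian and independent of it. We assume that $\lambda=|\lambda_1|>1$. Let $n_u$ be the number of eigenvalues of modulus greater than one, which we call unstable, and let $k$ be the number of modulus $\lambda$.

### B. Communication channel

At time $t$, the controller either stays silent ($d_t=0$) or attempts a transmission ($d_t=1$). If it stays silent, the actuator observes $y_t=\varnothing$. If it makes an attempt, the actuator observes

$$
y_t=\begin{cases}
\text{the packet}&\text{with probability }1-p,\\
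*\quad\text{(a detected loss)}&\text{with probability }p_1=p(1-\mu),\\
\varnothing\quad\text{(a missed loss)}&\text{with probability }p_0=p\mu .
\end{cases}
$$

Here $p\in(0,1)$ and $\mu\in[0,1]$. The channel states that select these outcomes are i.i.d. and independent of all other primitive random variables. As in [1], packets carry real vectors.

Reliable acknowledgements tell the controller $y_t$ before time $t+1$. For $\mu\in\{0,1\}$, it is enough to acknowledge deliveries. Otherwise, detected losses are acknowledged as well.

### C. Control architecture and performance criterion

A *policy* chooses $d_t$ and the packet as measurable functions of $x_0,\dots,x_t$ and $y_0,\dots,y_{t-1}$. It chooses $u_t$ as a measurable function of $y_0,\dots,y_t$. Both choices may use independent common randomness, although our constructions do not.

For $Q_x\succ0$, $Q_u\succeq0$ and $\rho\ge0$, the control loss and the communication rate are

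$$
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E\big[x_t^\top Q_xx_t+\rho\,u_t^\top Q_uu_t\big],
\qquad
\bar r=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E[d_t].
$$

We call $(p,\mu)$ *feasible* if some policy has $J<\infty$. It is *feasible at every rate* if such policies exist with arbitrarily small $\bar r$. The *critical loss probability* $p^\star(\mu)$ is the supremum of the feasible $p\in(0,1)$.

A policy has *duty cycle* $r\in(0,1]$ if there is a constant $r_0$ such that, almost surely, every window of $t$ steps contains at most $rt+r_0$ attempts.

### D. Discussion

An actuator that ignores $*$ operates as if $\mu=1$, so the scheme of [1] belongs to that case. Our constructions replace its buffer by an estimator. They may have a large control loss, since their purpose is to establish when the loss can be finite.

## III. Event-triggered control of first-order systems

### A. The critical loss probability

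We begin with $A=a$, where $|a|>1$.

**Theorem 1 (First-order systems).** The critical loss probability is

$$
p^\star(\mu)=\begin{cases}
a^{-2},&\mu|a|\ge1,\\[1mm]
\min\Big\{1,\ \big[\mu^{1/3}+(1-\mu)^{1/3}(|a|-1)^{2/3}\big]^{-3}\Big\},&\mu|a|<1 .
\end{cases}
$$

Every $p<p^\star(\mu)$ is feasible at every rate.

Thus a detector that misses at least a fraction $1/|a|$ of the losses does not move the limit at all. A perfect detector moves it from $a^{-2}$ to $\min\{1,(|a|-1)^{-2}\}$.

The formula comes from a quantity that we define for every real $s>0$, although only $s=1$ is needed for a first-order plant. Put

$$q=\frac2s,\qquad \theta=\frac1{1+q}=\frac{s}{s+2},\qquad c=1-p_0^\theta,$$

and

$$
g(\alpha)=(1-c\alpha)^{1+q}+p_1\alpha^{1+q},\qquad
C_s=\Big(\min_{0\le\alpha\le1}g(\alpha)\Big)^{-1/q}. \tag{2}
$$

The number $q\ln C_s$ is Gallager's function $E_0(q)$, with the sum over channel outputs restricted to $\varnothing$ and $*$.

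**Lemma 2.** For fixed $\mu$, the number $C_s$ is continuous and strictly decreasing in $p$. If $\mu\ge p^{s/2}$, then $C_s=p^{-s/2}$. If $\mu<p^{s/2}$, then

$$C_s=1+c^{\,1+s/2}\,p_1^{-s/2}>p^{-s/2}, \tag{3}$$

and the minimizer $\alpha$ in (2) lies in $(0,1)$ and satisfies

$$1-c\alpha=1/C_s,\qquad p_1\alpha^q=c\,C_s^{-q}. \tag{4}$$

In particular, $C_s=1+p^{-s/2}$ when $\mu=0$.

### B. A one-sided triggering rule

The following rule conveys a stream of digits while no packet is being delivered. Assume that $\mu<p^{s/2}$ and take $\alpha$ from (4). Fix $C\in(1,C_s)$ and put $\delta=1/C-1/C_s$.

Divide the slots $1,2,\dots$ into blocks of length $N=N_1+N_0$. Block $i\ge0$ consists of slots $iN+1,\dots,(i+1)N$. At its start, the controller obtains a digit $b_i\in\{1,\dots,M-1\}$. The *true candidate* is the integer whose base-$M$ expansion consists of the digits obtained so far.

Both nodes keep the same weighted list of consecutive integers, in increasing order. Initially, it contains only $0$, with weight $\delta$. Each block has three steps.

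1. Replace each candidate $X$ by $MX,\dots,MX+M-1$, and divide its weight equally among them.
2. In each of the first $N_1$ slots, let the *head* be the shortest, possibly empty, initial segment whose complement, the *tail*, has weight at most $\alpha$. Attempt a transmission if and only if the true candidate is in the tail. Then update the weights:
   - On output $\varnothing$, multiply head weights by $C$ and tail weights by $Cp_0^\theta$.
   - On output $*$, delete the head and multiply tail weights by $1/\alpha$.
   - In both cases, finish by reducing to $\delta$ any weight that exceeds $\delta$.
3. In the last $N_0$ slots, always attempt a transmission and leave the list unchanged.

The rule stops in the first slot $D$ in which a packet is delivered. If $D>iN$, the actuator decodes after slot $iN$ by writing the first candidate with $i$ digits and replacing every zero digit by $1$. Let $j_i$ be $i$ minus the length of the longest common prefix of this string and $b_0\cdots b_{i-1}$.

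**Lemma 3.** If $2\le M<C^{N_1}$, there is a constant $\kappa$ such that, for every digit sequence and every $i\ge0$,

$$\mathbf E\big[M^{qj_i}\mathbb 1_{\{D>iN\}}\big]\le\kappa\,p^{N_0i}.$$

Because the rule is one-sided, the weights always decrease along the list. A large weight on the true candidate therefore places it close to the first one. Excluding the digit zero prevents this small difference from affecting a long run of digits.

## IV. Event-triggered control of higher-order systems

### A. A lower bound for all policies

For $s\in[j-1,j]$ and $1\le j\le n_u$, define

$$\Phi_s=|\lambda_1\cdots\lambda_{j-1}|\,|\lambda_j|^{\,s-j+1}.$$

This measures the growth of $s$-dimensional volume. The function $\ln\Phi_s$ is concave on $[0,n_u]$. For $\gamma\ge0$, put

$$H(\gamma)=\sum_{i\le n_u}(\ln|\lambda_i|-\gamma)^+=\max_{0\le s\le n_u}\,(\ln\Phi_s-s\gamma). \tag{5}$$

**Theorem 4 (Lower bound).** For every real $s\in[1,n_u]$, there is $\kappa_s>0$ such that every policy satisfies

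$$1+\mathbf E\|x_{t+1}\|^2\ \ge\ \kappa_s\,(1+t)^{-2/s}\Big(\frac{\Phi_s}{C_s}\Big)^{2t/s},\qquad t\ge0 .$$

Hence $(p,\mu)$ is infeasible if $\Phi_s>C_s$ for some $s\in[1,n_u]$.

### B. From digits to control

The difference between the state and its prediction from the last delivered packet obeys

$$e_{t+1}=Ae_t+w_t,$$

whatever inputs are applied. A *protocol* decides whether to make an attempt in slot $t\ge1$ from $e_0,\dots,e_t$ and the earlier outputs. It also forms an estimate $\hat e_t$ from the outputs up to slot $t$. It runs until the first delivery, in slot $D$. We call it *summable* if

$$\sum_{t\ge0}\mathbf E\big[\|e_t-\hat e_t\|^2\,\mathbb 1_{\{D>t\}}\big]<\infty \tag{6}$$

for every Gaussian $e_0$ independent of the noise and the channel.

**Lemma 5.** If a summable protocol exists, then $(p,\mu)$ is feasible at every rate. This holds in particular when $p\lambda^2<1$.

Condition (6) allows the error to grow, provided that the probability of no delivery decays fast enough. The next lemma uses this freedom to reduce the number of digits needed.

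**Lemma 6.** Let $\gamma>0$, $\ell>\max\{\ln\lambda,\gamma\}$ and $R>H(\gamma)$. For every sufficiently large $N$, with $L=\lfloor e^{NR}\rfloor$, there are

- an encoder that produces $b_i\in\{1,\dots,L\}$ from $e_0,\dots,e_{iN}$, and
- a map $z$ from finite strings over $\{1,\dots,L\}$ to $\mathbb R^n$,

with the following property. For every Gaussian $e_0$, there is a function $V$ of $e_0$ and the noise, with $\mathbf E[V^2]<\infty$, such that

$$\|e_t-A^{t-iN}z(\hat b)\|\le V\,e^{\gamma Ni+(\ell-\gamma)Nj},\qquad iN\le t<(i+1)N, \tag{7}$$

whenever $\hat b$ has length $i$ and agrees with $b_0\cdots b_{i-1}$ outside its last $j\le i$ places.

### C. Control with perfect detection

Let $\beta=\frac12\ln(1/p)$ and

$$\Psi(r)=\max_{0\le f\le r}\big[h(f)-H(f\beta)\big].$$

**Theorem 7 (Perfect detection).** Let $\mu=0$.

(a) If $\Psi(r)>0$, there are policies with duty cycle $r$, finite loss and arbitrarily small communication rate. If $\Psi(r)<0$, every policy with duty cycle $r$ has infinite loss.

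(b) Without a duty-cycle constraint, $(p,0)$ is feasible at every rate if

$$\Phi_s<1+p^{-s/2}\qquad\text{for all real }s\in[1,n_u]. \tag{8}$$

It is infeasible if $\Phi_s>1+p^{-s/2}$ for some such $s$.

The two terms of $\Psi$ reflect two uses of the same attempts. If a fraction $f$ of the slots is used, their positions carry $h(f)$ nats per step. The chance that one of the attempts succeeds also permits the error to grow at exponential rate $f\beta$, so only $H(f\beta)$ nats per step are needed.

**Remark 8.** When $\mu=1$, finite loss requires duty cycle $r\ge(\ln\lambda)/\beta$. This is verified at the end of the proof of Theorem 7.

### D. Control with imperfect detection

Lemmas 3, 5 and 6 combine to give a sufficient condition. In it, $\eta$ is the fraction of slots in which an attempt is forced.

**Proposition 9.** Suppose that $\mu<p^{k/2}$ and that some $\eta\in(0,1)$ satisfies

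$$|\lambda_{k+1}|<p^{-\eta/2},\qquad \lambda<p^{-\eta/2}\,C_k^{(1-\eta)/k}, \tag{9}$$

where $\lambda_{n+1}=0$. Then $(p,\mu)$ is feasible at every rate.

This is enough to decide, for every plant, whether (1) can be improved.

**Theorem 10 (Optimality of the classical limit).** If $\mu\lambda^k\ge1$, then $p^\star(\mu)=\lambda^{-2}$. If $\mu\lambda^k<1$, there is $\bar p\in(\lambda^{-2},1)$ such that every $p<\bar p$ is feasible at every rate.

When the unstable eigenvalues have equal moduli, the two bounds meet for every $\mu$.

**Theorem 11 (Equal moduli).** Let $n_u=k$. Then $(p,\mu)$ is feasible at every rate if $\lambda^k<C_k$, and infeasible if $\lambda^k>C_k$. For $\mu\lambda^k<1$, and with $\theta=k/(k+2)$,

$$p^\star(\mu)=\min\Big\{1,\ \big[\mu^\theta+(1-\mu)^\theta(\lambda^k-1)^{1-\theta}\big]^{-1/\theta}\Big\}. \tag{10}$$

For all $\mu$, every $p<p^\star(\mu)$ is feasible at every rate.

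Jordan blocks, complex eigenvalues and further modes on or inside the unit circle are all allowed.

## V. Numerical examples

### A. First-order systems

The first example of [1] has $a=1.6$. Theorem 1 gives the following values.

| Miss probability $\mu$ | $\ge0.625$ | $0.5$ | $0.3$ | $0.1$ | $0.05$ | $\le0.025$ |
|---|---|---|---|---|---|---|
| $p^\star(\mu)$ | $0.391$ | $0.399$ | $0.454$ | $0.656$ | $0.822$ | $1$ |

At $p=0.3$, the largest loss probability simulated in [1], an actuator without detection needs a duty cycle of at least $0.78$ by Remark 8. With perfect detection, Theorem 7(a) gives a threshold of about $0.132$.

### B. Higher-order systems

The second example of [1] has eigenvalues $1.2$ and $1$, so $n_u=k=1$. Its critical probability is $0.694$ for $\mu\ge5/6$. It rises to $0.828$ at $\mu=0.5$ and equals $1$ at $\mu=0.3$.

Fractional values of $s$ cannot be omitted from (8). Take $A=\operatorname{diag}(10.9,\,9.2)$, $B=I$, $p=0.01$ and $\mu=0$. Both integer conditions hold, since $\Phi_1=10.9<11$ and $\Phi_2=100.28<101$. However,

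$$\Phi_{3/2}\approx33.06>32.62\approx1+p^{-3/4},$$

so every policy has infinite loss.

## VI. Conclusions

In the model considered here, the loss limit $\lambda^{-2}$ of [1] is optimal exactly when the actuator misses at least a fraction $\lambda^{-k}$ of the lost packets. With a better detector, the pattern of failed attempts supports stabilization beyond that limit, at any positive average communication rate.

We found the new limit for perfect detection and for unstable eigenvalues of equal moduli. When the moduli differ and $0<\mu<\lambda^{-k}$, Theorem 4 and Proposition 9 bound it, but we have not determined it in general. We also leave open feasibility on the boundaries, the optimal value of the loss, and the effect of false alarms.

## VII. Appendix

*Proof of Theorem 1:* This is the case $n=k=1$ of Theorems 10 and 11, which are proved below. ∎

*Proof of Lemma 2:* The function $g$ is strictly convex, with $g(0)=1$, $g(1)=p$ and $g'(0)<0$. Since $\theta q=1-\theta$,

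$$g'(1)=(1+q)\big(p_1-c\,p_0^{1-\theta}\big)=(1+q)\big(p-p_0^{1-\theta}\big).$$

This is nonpositive exactly when $\mu\ge p^{s/2}$. In that case, the minimum is $g(1)=p$.

Otherwise, the minimum is less than $p$ and is attained at an interior point, where $p_1\alpha^q=c(1-c\alpha)^q$. Substitution gives $g(\alpha)=(1-c\alpha)^q$, which proves (4). It follows that

$$C_s=1+\frac{c\alpha}{1-c\alpha}=1+c\,(c/p_1)^{1/q},$$

which is (3).

Finally, $g$ is jointly continuous in $(p,\alpha)$ and strictly increasing in $p$ for $\alpha>0$. Its minimizer is never zero. Hence its minimum is continuous and strictly increasing in $p$. ∎

*Proof of Lemma 3:* We first check that the weights are nonincreasing along the list, are at most $\delta$, and sum to at most one. Splitting and truncation preserve these properties, and truncation restores the bound $\delta$ after each update. The updates preserve the order because $C\ge Cp_0^\theta$.

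For the sum, note that the tail has weight at most $\alpha$. If the head is nonempty, its minimality implies that the tail has weight greater than $\alpha-\delta$. Thus the head has weight at most $1-\alpha+\delta$. After output $*$, the total is at most $\alpha/\alpha=1$. After output $\varnothing$, by (4), it is at most

$$C(1-\alpha+\delta)+Cp_0^\theta\alpha=C\,(1/C_s+\delta)=1 .$$

The true candidate is never deleted, because $*$ occurs only when it is in the tail. Its weight is almost surely positive.

Let $Y$ be the reciprocal of this weight. In a slot of step 2 without a delivery, $Y$ becomes $Y'=\max\{Y/F,1/\delta\}$, where $F$ is the multiplier applied to the true candidate. If that candidate is in the head, then $F=C$. If it is in the tail, then (4) gives

$$\mathbf E\big[F^{-q}\mathbb 1_{\{\text{no delivery}\}}\mid\text{past}\big]=p_0^\theta C^{-q}+p_1\alpha^q\le(p_0^\theta+c)\,C^{-q}=C^{-q}.$$

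This also holds for $p_0=0$, when the first outcome does not occur. In both cases,

$$\mathbf E\big[(Y')^q\,\mathbb 1_{\{\text{no delivery}\}}\mid\text{past}\big]\le C^{-q}Y^q+\delta^{-q}.$$

Let $Y_i$ be the value of $Y$ after slot $iN$, and put $S_i=\mathbf E[Y_i^q\mathbb 1_{\{D>iN\}}]$. Step 1 multiplies $Y$ by $M$. Step 3 passes without a delivery with probability $p^{N_0}$, so $\mathbf P[D>iN]\le p^{N_0i}$. Therefore

$$S_{i+1}\le p^{N_0}\Big[(MC^{-N_1})^qS_i+N_1\delta^{-q}p^{N_0i}\Big].$$

Since $M<C^{N_1}$, the sequence $p^{-N_0i}S_i$ is bounded, uniformly in the digits.

It remains to bound $j_i$ in terms of $Y_i$. Let $X$ be the true candidate and $X'$ the first candidate after slot $iN$. Every candidate from $X'$ to $X$ has weight at least $1/Y_i$, so $0\le X-X'<Y_i$.

Let $j$ be the least positive integer with $M^{j-1}\ge Y_i$. Then $M^j\le M^2Y_i$. If $j\le i$, the absence of zero digits in $X$ gives

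$$X\bmod M^j\ \ge\ M^{j-1}\ >\ X-X'.$$

Hence $X$ and $X'$ have the same first $i-j$ digits, and $j_i\le j$. If $j>i$, then $j_i\le j$ trivially. Thus $M^{qj_i}\le M^{2q}Y_i^q$, which proves the lemma. ∎

*Proof of Theorem 4:* Condition on $x_0$, the common randomness, the channel state at time $0$, and $w_1,\dots,w_t$. All bounds below are uniform in these variables. The remaining noise $w_0$ has density at least some $\kappa_0>0$ on $U$.

Given outputs $y=(y_1,\dots,y_j)\in\{\varnothing,*\}^j$, the inputs up to time $j$ are fixed. The next decision is then a function $d_y(w)$ of $w=w_0$. Let $P_y(w)$ be the conditional probability of these outputs. It equals one for the empty string, and

$$P_{y\varnothing}=(1-d_y+p_0d_y)P_y,\qquad P_{y*}=p_1d_yP_y. \tag{11}$$

Put $I_y=\int_UP_y^\theta\,dw$. When $I_y>0$, let $\alpha_y$ be the fraction of this integral contributed by $\{d_y=1\}$. Then $I_{y\varnothing}=(1-c\alpha_y)I_y$ and $I_{y*}=p_1^\theta\alpha_yI_y$, so

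$$I_{y\varnothing}^{1/\theta}+I_{y*}^{1/\theta}=g(\alpha_y)I_y^{1/\theta}\ge C_s^{-q}I_y^{1/\theta}.$$

The resulting inequality is trivial when $I_y=0$. By induction,

$$\sum_{y\in\{\varnothing,*\}^t}I_y^{1/\theta}\ \ge\ C_s^{-qt}\operatorname{vol}(U)^{1/\theta}. \tag{12}$$

For a string $y$ of length $t$, we have $x_{t+1}=A^tw+m_y$, with $m_y$ independent of $w$. For any $m\in\mathbb R^n$, $\varrho>0$ and $s\in[0,n_u]$,

$$
\operatorname{vol}\{w\in U:\|A^tw+m\|\le\varrho\}
\le2^n\prod_{i\le n_u}\min\Big\{1,\frac{\varrho}{\sigma_i(A^t)}\Big\}
\le2^n\varrho^s\Phi_s^{-t}. \tag{13}
$$

The first inequality follows by enclosing the set in a box aligned with the right singular vectors. For the second, let $s\in[j-1,j]$. Apply $\min\{1,x\}\le x^\tau$, with $\tau=1$ for $i<j$, with $\tau=s-j+1$ for $i=j$, and with $\tau=0$ otherwise. Then take the weighted geometric mean of Weyl's inequalities for $j-1$ and $j$.

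Let $\psi_y(w)=1+\|A^tw+m_y\|^2$. Integrating over level sets and using (13),

$$\int_U\psi_y^{-s/2}\,dw\le2^n\int_0^1\min\{1,\Phi_s^{-t}/\tau\}\,d\tau=2^n\Phi_s^{-t}(1+t\ln\Phi_s).$$

Hölder's inequality, applied to $P_y^\theta=(P_y\psi_y)^\theta\psi_y^{-\theta}$, gives

$$I_y^{1/\theta}\le\Big(\int_UP_y\psi_y\,dw\Big)\Big(\int_U\psi_y^{-s/2}\,dw\Big)^{q}.$$

The conditional expectation of $1+\|x_{t+1}\|^2$ is at least $\kappa_0\sum_y\int_UP_y\psi_y\,dw$. By (12) and the last two displays, this is at least

$$\kappa_0\operatorname{vol}(U)^{1/\theta}\big[2^n(1+t\ln\Phi_s)\big]^{-q}(\Phi_s/C_s)^{qt}.$$

Averaging over the conditioning proves the bound. Since $Q_x\succ0$, it implies $J=\infty$ when $\Phi_s>C_s$. ∎

*Proof of Lemma 5:* Choose $K$ such that $A+BK$ has spectral radius less than one, and fix a pause length $T_0$. Every packet contains the current state.

A delivery at time $\tau$ starts a new cycle. Both nodes set $\bar x_\tau=x_\tau$ and propagate $\bar x_{t+1}=A\bar x_t+Bu_t$. The controller stays silent at times $\tau+1,\dots,\tau+T_0$. The protocol is then run on

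$$e_j=x_{\tau+T_0+j}-\bar x_{\tau+T_0+j}.$$

The actuator applies $u_t=K\hat x_t$. Here $\hat x_t=\bar x_t$ up to time $\tau+T_0$, and $\hat x_t=\bar x_t+\hat e_{t-\tau-T_0}$ afterwards. The first cycle starts with $\tau=0$ and $\bar x_0=0$, without a transmission.

For a cycle started by a delivery, let $\varepsilon_j$ be the expectation of the squared estimation error at age $j$, multiplied by the indicator that the cycle is still running. Define $\varepsilon_j^0$ in the same way for the first cycle. Both sequences are summable by (6).

The noise from time $\tau$ onward and the channel states after $\tau$ are independent of a delivery at $\tau$. Splitting according to the last delivery gives

$$\mathbf E\|x_t-\hat x_t\|^2\le\varepsilon_t^0+\sum_{\tau\le t}\varepsilon_{t-\tau},$$

which is bounded in $t$. Since

$$x_{t+1}=(A+BK)x_t-BK(x_t-\hat x_t)+w_t,$$

the second moments of $x_t$ and $u_t$ are bounded, and $J<\infty$.

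Deliveries are more than $T_0$ steps apart, and their expected number is $1-p$ times the expected number of attempts. Hence $\bar r\le1/((1-p)T_0)$, which can be made arbitrarily small.

If $p\lambda^2<1$, make an attempt in every slot and take $\hat e_t=0$. The sum in (6) is then $\sum_tp^t\,\mathbf E\|e_t\|^2<\infty$. ∎

*Proof of Lemma 6:* Put $G=e^{\gamma N}$ and $Z=e^{\ell N}$. For large $N$, we have $Z\ge2\max\{G,\|A^N\|\}$.

The ellipsoid $A^NU$ is covered by at most

$$\prod_{i=1}^n\big(1+2\sqrt n\,\sigma_i(A^N)/G\big)$$

cubes of side $G/\sqrt n$. By Yamamoto's theorem, this product is $e^{NH(\gamma)+o(N)}$, which is at most $L-1$ for large $N$. Keep the centers of the cubes that meet the ellipsoid, and add copies of zero if necessary. We obtain points $\xi_1,\dots,\xi_{L-1}$ of norm at most $Z$ such that every point of $A^NU$ is within $G/2$ of one of them.

Associate a pair $(z,\Delta)$ with every string. The empty string has the pair $(0,1)$. Appending a digit $b$ changes the pair to

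$$
\begin{cases}
(A^Nz+\Delta\xi_b,\ G\Delta),&b<L,\\
(A^Nz,\ Z\Delta),&b=L .
\end{cases}
$$

Let $(z_i,\Delta_i)$ be the pair of $b_0\cdots b_{i-1}$, and put $\zeta_i=(e_{iN}-z_i)/\Delta_i$. If $\|\zeta_i\|\le1$, the encoder chooses the least $b_i<L$ with $\|A^N\zeta_i-\xi_{b_i}\|\le G/2$. Otherwise, it chooses the overflow digit $b_i=L$.

We first bound the error for the correct string. Let $o_i$ be the number of overflows before block $i$, so that

$$\Delta_i=G^i(Z/G)^{o_i}\ge G^i2^{o_i}.$$

Put

$$v_i=e_{(i+1)N}-A^Ne_{iN},\qquad W_i=\|e_0\|+\sum_{l<i}G^{-l-1}\|v_l\|,\qquad W=1+\lim_iW_i .$$

The $v_i$ are identically distributed Gaussian vectors and $G>1$. By Minkowski's inequality, all moments of $W$ are finite.

Without an overflow, $\|\zeta_{i+1}\|\le\frac12+\|v_i\|/\Delta_{i+1}$. With an overflow, $\|\zeta_{i+1}\|\le\frac12\|\zeta_i\|+\|v_i\|/\Delta_{i+1}$. Induction gives

$$\|\zeta_i\|\le\tfrac12+2^{-o_i}W_i .$$

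An overflow in block $i$ therefore requires $2^{o_i}<2W$, so $2^{o_i}\le4W$ for all $i$. With $V_0=W(4W)^{\log_2(Z/G)}$, we obtain

$$\Delta_i\le V_0G^i,\qquad\|e_{iN}-z_i\|\le V_0G^i .$$

Now let $\hat b$ be correct in its first $i'=i-j$ places. Each further digit multiplies the scale by at most $Z$, so

$$\|z(\hat b)-A^{Nj}z_{i'}\|\le\sum_{l=0}^{j-1}(Z/2)^{j-1-l}\,\Delta_{i'}Z^{l+1}\le2V_0G^{i'}Z^j .$$

For $iN\le t<(i+1)N$, write

$$
e_t-A^{t-iN}z(\hat b)=A^{t-i'N}(e_{i'N}-z_{i'})+\sum_{l=i'N}^{t-1}A^{t-1-l}w_l-A^{t-iN}\big(z(\hat b)-A^{Nj}z_{i'}\big).
$$

Choose $\kappa'$ with $\|A^l\|\le\kappa'e^{\ell l}$ for all $l\ge0$. Since $\ell>\gamma$, the norms of the three terms are at most $\kappa'G^{i'}Z^{j+1}$ times

$$V_0,\qquad\sum_{l\ge0}e^{-\gamma l}\|w_l\|,\qquad2V_0,$$

respectively. This proves (7) with $V=\kappa'Z\big(3V_0+\sum_le^{-\gamma l}\|w_l\|\big)$, which has a finite second moment. ∎

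*Proof of Theorem 7:* Suppose that $\Psi(r)>0$. By continuity, we can choose a rational $f\in(0,r)$, a number $\gamma\in(0,f\beta)$, and $R$ with $H(\gamma)<R<h(f)$. Apply Lemma 6 with any admissible $\ell$. Take $N$ so large that $\binom N{fN}\ge L$, with $fN$ an integer.

Assign to each digit a different set of $fN$ slots in a block. In block $i$, make attempts in the slots assigned to $b_i$. Since $\mu=0$, the actuator reads the digit exactly from the positions of the symbols $*$, unless a packet is delivered. For $iN\le t<(i+1)N$, it uses

$$\hat e_t=A^{t-iN}z(b_0\cdots b_{i-1}).$$

Given $e_0$ and the noise, the event $\{D>iN\}$ has probability $p^{fNi}$. By (7) with $j=0$, the sum in (6) is at most

$$N\,\mathbf E[V^2]\sum_ie^{2(\gamma-f\beta)Ni}<\infty .$$

Use the policy of Lemma 5 with $T_0\ge N$, and join each block that ends in a delivery to the pause that follows it. Time is then divided into intervals of length at least $N$, each with at most $fN$ attempts. A window of length $t$ contains at most $ft+2fN$ attempts, so the policy has duty cycle $r$.

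Next suppose that $\Psi(r)<0$. By uniform continuity, there is $\epsilon>0$ such that

$$h(f)-H(f\beta+\epsilon)\le-\epsilon\qquad\text{for }0\le f\le\min\{1,r+\epsilon\}.$$

Use the conditioning from the proof of Theorem 4. Since $p_0=0$, recursion (11) shows that $P_y=p^{|y|}\mathbb 1_{U_y}$ on $U$. Here $|y|$ is the number of symbols $*$ in $y$, and the sets $U_y$ for strings of length $t$ partition $U$.

Almost surely, $U_y$ has zero volume when $|y|>rt+r_0$. Hence, for some $j\le\min\{t,rt+r_0\}$, the sets with $|y|=j$ have total volume at least $\operatorname{vol}(U)/(t+1)$. Put $f=j/t$ and $\varrho=e^{t(f\beta+\epsilon)}$. There are at most $e^{th(f)}$ such sets. By (5) and (13), for large $t$, the part of their union on which $\|A^tw+m_y\|\le\varrho$ has volume at most

$$2^ne^{t[h(f)-H(f\beta+\epsilon)]}\le2^ne^{-\epsilon t}.$$

Since $p^j\varrho^2=e^{2\epsilon t}$, we conclude that, for all large $t$,

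$$\mathbf E\|x_{t+1}\|^2\ge\frac{\kappa_0\operatorname{vol}(U)}{2(t+1)}\,e^{2\epsilon t}.$$

This proves (a).

For (b), the continuous function $h(f)+sf\beta-\ln\Phi_s$ is concave in $f\in[0,1]$ and convex in $s\in[0,n_u]$. Moreover, $\max_f[h(f)+sf\beta]=\ln(1+e^{s\beta})$. The minimax theorem and (5) give

$$\Psi(1)=\min_{0\le s\le n_u}\ln\frac{1+p^{-s/2}}{\Phi_s}.$$

Condition (8) at $s=1$ also covers $0<s<1$, because

$$\Phi_s=\lambda^s<(1+p^{-1/2})^s\le1+p^{-s/2}.$$

At $s=0$, the required inequality is $1<2$. Thus (8) implies $\Psi(1)>0$, and (a) applies. The converse in (b) follows from Theorem 4 and Lemma 2.

Finally, consider Remark 8. If $\mu=1$ and the duty cycle is $r$, the string $y=\varnothing\cdots\varnothing$ of length $t$ has $P_y\ge p^{rt+r_0}$ almost everywhere. By (13) with $s=1$, the norm $\|A^tw+m_y\|$ exceeds a fixed positive multiple of $\lambda^t$ on at least half of $U$. Hence $\mathbf E\|x_{t+1}\|^2$ is at least a positive constant times $(p^r\lambda^2)^t$. Finite loss therefore requires $r\beta\ge\ln\lambda$. ∎

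*Proof of Proposition 9:* The inequalities in (9) are strict, so we may assume that $\eta$ is rational. Choose $\gamma\in(0,\eta\beta)$ close to $\eta\beta$, and $C\in(1,C_k)$ close to $C_k$. Then choose $\ell$ slightly larger than $\max\{\ln\lambda,\gamma\}$. By (9), this can be done so that

$$|\lambda_{k+1}|\le e^\gamma,\qquad R:=k(\ell-\gamma)<(1-\eta)\ln C .$$

In particular, $H(\gamma)=k(\ln\lambda-\gamma)^+<R$.

Apply Lemma 6 with $N$ large and $N_0=\eta N$ an integer. Put $N_1=N-N_0$ and $M=L+1$. For large $N$,

$$e^{NR}<M<C^{N_1}.$$

Send the digits by the rule of Section III-B with $s=k$. For $iN\le t<(i+1)N$, let $\hat e_t=A^{t-iN}z(\hat b)$, where $\hat b$ is the string decoded after slot $iN$.

Since $q=2/k$, we have $e^{2(\ell-\gamma)N}=e^{qNR}\le M^q$. Thus (7) gives

$$\|e_t-\hat e_t\|^2\,\mathbb 1_{\{D>t\}}\le V^2e^{2\gamma Ni}M^{qj_i}\,\mathbb 1_{\{D>iN\}} .$$

Conditioning on $e_0$ and the whole noise sequence fixes $V$ and the digits, and does not change the law of the channel. By Lemma 3, the sum in (6) is at most

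$$\kappa N\,\mathbf E[V^2]\sum_ie^{2(\gamma-\eta\beta)Ni}<\infty .$$

Lemma 5 completes the proof. ∎

*Proof of Theorem 10:* By Lemma 5, every $p<\lambda^{-2}$ is feasible at every rate.

Suppose that $\mu\lambda^k\ge1$. At $p=\lambda^{-2}$, we have $\mu\ge p^{k/2}$, so Lemma 2 gives $C_k=\lambda^k=\Phi_k$. Since $C_k$ is strictly decreasing in $p$, every larger $p$ is infeasible by Theorem 4.

Suppose that $\mu\lambda^k<1$, and choose $\eta\in(0,1)$ with $|\lambda_{k+1}|<\lambda^\eta$. At $p=\lambda^{-2}$, we have $\mu<p^{k/2}$, and (3) gives $C_k>\lambda^k$. All hypotheses of Proposition 9 hold there. They are strict inequalities between continuous functions of $p$, so they also hold in a neighborhood of $\lambda^{-2}$. ∎

*Proof of Theorem 11:* If $\lambda^k>C_k$, apply Theorem 4 with $s=k$.

Let $\lambda^k<C_k$. If $\mu\ge p^{k/2}$, this inequality says that $p\lambda^2<1$, and Lemma 5 applies. Otherwise, since $|\lambda_{k+1}|\le1$, both inequalities in (9) hold for small $\eta>0$, and Proposition 9 applies.

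It remains to identify the critical probability. All $p<\lambda^{-2}$ are feasible at every rate, and the case $\mu\lambda^k\ge1$ is settled by Theorem 10. Let $\mu\lambda^k<1$ and $p\ge\lambda^{-2}$. Then $\mu<p^{k/2}$. By (3), the inequality $\lambda^k<C_k$ is equivalent to

$$(\lambda^k-1)^{1-\theta}p_1^\theta<1-p_0^\theta,$$

that is,

$$p^\theta\big[\mu^\theta+(1-\mu)^\theta(\lambda^k-1)^{1-\theta}\big]<1 .$$

The same equivalence holds with the inequalities reversed. The last display holds at $p=\lambda^{-2}$, because $C_k>\lambda^k$ there. This proves (10), and feasibility at every rate below that value. ∎

## References

[1] B. Demirel, V. Gupta, D. E. Quevedo, and M. Johansson, "On the trade-off between control performance and communication cost in event-triggered control," arXiv:1501.00892, 2015.

[2] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, 2007.

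[3] V. Gupta and N. C. Martins, "On stability in the presence of analog erasure channel between the controller and the actuator," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] P. Tallapragada, M. Franceschetti, and J. Cortés, "Event-triggered second-moment stabilization of linear systems under packet drops," arXiv:1609.02963, 2016.

[5] I. Tzortzis and T. Charalambous, "Remote state estimation with unreliable communication: Information asymmetry and belief structure," arXiv:2609.24178, 2026.

[6] M. M. Vasconcelos and N. C. Martins, "Optimal estimation over the collision channel," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[7] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594, 2016.

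[9] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link," Parts I and II, arXiv:cs/0601007 and arXiv:cs/0610146, 2006.

[10] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138, 2006.

[11] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[12] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[13] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] K. J. Falconer, "The Hausdorff dimension of self-affine fractals," *Math. Proc. Cambridge Philos. Soc.*, vol. 103, 1988.

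[15] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[16] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[17] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Inf. Transm.*, vol. 10, 1974.

[18] A. Lalitha, A. Khina, and T. Javidi, "Causal posterior matching and its applications," arXiv:2012.03492, 2020.

[19] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.
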